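# Measuring the Price of Persistence: Travel and Regret of MoveUCB Under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** MoveUCB, due to Choi, Tae, Lee, and Hong, positions a movable antenna by sliding-window kernelized UCB and keeps its target until another position leads by a margin $\Delta$. Its regret guarantee is $\tilde O(T^{7/8}V_T^{1/8})$ for horizon $T$ and variation budget $V_T$. We ask how much of this is inherent in the rule, assuming independent Gaussian noise of standard deviation $R\le1$ and ties broken by a random perturbation of size $T^{-2}$. For $1\le V_T\le T^{1-\varepsilon}$, a fine grid, and the prescribed window $w$, the exponent $7/8$ is exact at the prescribed margin, and a smaller margin lowers it to exactly $3/4$. We then consider the form of the rule that completes each journey and has no distance penalty. On a fixed grid its expected travel is $\tilde O((T/w+\sqrt wV_T)\Psi)$, where $\Psi=\min\{w,\sqrt w/R,\Delta^{-2/3},(R\Delta)^{-1/2}\}$. A static channel attains $\Psi$, up to logarithms, within one window, and a noiseless example attains the bound at every horizon. On fine grids the same upper bound holds for the sum of squared journey lengths.

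## I. Introduction

A movable antenna without channel knowledge learns the value of a position by going there. Choi *et al.* [1] model this as a non-stationary kernelized bandit with a speed limit and an energy cost. Their algorithm, MoveUCB, estimates the reward from the last $w$ observations and changes target only when the gain in its index exceeds a margin $\Delta$. This *persistence rule* is also the basis of their extension to arrays [2].

The analysis in [1] charges each change of target to the total variation of the index. For a static channel it allows $\tilde O(\sqrt w/\Delta)$ changes per window, and it leads to the regret exponent $7/8$. Sliding-window GP-UCB with free movement is known to achieve $3/4$ [3], and [1] attributes the difference to the need to travel. It also argues that travel is linear in $T$ without a margin, even for a static channel.

Earlier work does not say how far this rule really travels. With free movement and a squared exponential kernel the minimax exponent is $2/3$, attained by elimination [4]. Rarely switching policies [5] and tours through batches [6] reduce movement by changing the algorithm. Closest to our question, Devroye, Lugosi, and Neu [7] show that a leader perturbed by random walks changes $O(\sqrt T)$ times under full information. Kalvit and Zeevi [8] describe how UCB divides its samples between nearly tied arms. Here the actions are correlated, there is a margin, and old observations expire.

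We assume independent Gaussian noise and random tie-breaking throughout. Our contributions are the following.

- We improve the switch bound of [1] by a factor of at least $\sqrt w$, up to logarithms, for any actuator speed. On a fine grid, MoveUCB with a margin near $w^{-1/2}$ then has regret $\tilde O(T^{3/4}V_T^{1/4})$.
- We construct a static channel on which the regret is $\tilde\Omega(\Delta T)$, for fine grids, $w\le T/3$, and margins between $w^{-1/2}\log^2T$ and a small constant. Both $7/8$ and $3/4$ are therefore exact at their respective tunings.
- For the rule that completes each journey and has no distance penalty, we determine the worst-case travel in one window of a static channel on a fixed grid, up to logarithms. It scales as $\Delta^{-2/3}$ without noise and as $\Delta^{-1/2}$ with constant noise, saturating at $w$ and $\sqrt w$. The upper bound extends to all horizons, to drifting channels, and, for squared journey lengths, to fine grids.
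- We show that the noise *leaving* the window can be treated as a martingale at polylogarithmic cost, although the algorithm has already seen it.

These results concern the persistence rule. We do not claim that $3/4$ is the best exponent over all windows or all policies.

Section II gives the model and Section III the algorithm. Section IV develops the upper bounds and states the theorems. Section V constructs the worst-case channels, and Section VI concludes.

## II. System Model and Problem Formulation

### A. System Model

We use the model of [1]. The antenna occupies $x_t\in\mathcal D=[0,D]$ in slot $t$, subject to $|x_t-x_{t-1}|\le\rho$, and observes $r_t=g_t(x_t)+\epsilon_t$. The rewards $g_t$ are fixed in advance and lie in the reproducing kernel Hilbert space $\mathcal H$ of

$$k(x,y)=\kappa+\sum_{q=0}^{Q}\kappa_q\cos\big(\omega_q(x-y)\big)e^{-(x-y)^2/(2\varsigma_q^2)}.\tag{1}$$

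The weights are positive and $\omega_0=0$. We write $\sigma_f^2=k(x,x)$.

### B. Problem Formulation

A trajectory earns $\sum_t(g_t(x_t)-c_{\rm e}|x_t-x_{t-1}|)$. The regret $\mathcal R_T$ is the largest such sum over feasible trajectories from $x_0$, minus the learner's expected sum. The learner's *travel* is $L_T=\sum_{t\le T}|x_t-x_{t-1}|$.

Throughout, $T$ is large, $1\le w\le T$, and $0\le\Delta\le1$. Constants, including $c$ and $C$, may depend on $k,D,\rho,c_{\rm e}$ and the norm bound $B$ below. They do not depend on $T,w,\Delta$, the noise level $R$, or the budget $V_T$. A tilde hides powers of $\log T$.

## III. MoveUCB and Its Persistence Rule

### A. Reward Estimation

We rescale the kernel so that the ridge parameter is one. Let $\phi(x)=k(x,\cdot)$, let $\mathcal W_t$ be the last $\min(w,t)$ slots up to $t$, and put

$$A_t=I+\sum_{\tau\in\mathcal W_t}\phi(x_\tau)\otimes\phi(x_\tau),\qquad b_t=\sum_{\tau\in\mathcal W_t}r_\tau\phi(x_\tau),\qquad \psi_t=A_t^{-1/2}\phi .$$

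The posterior mean, covariance, and standard deviation are

$$\mu_t(x)=\langle\phi(x),A_t^{-1}b_t\rangle,\qquad k_t(x,y)=\langle\psi_t(x),\psi_t(y)\rangle,\qquad\sigma_t(x)=\|\psi_t(x)\|.$$

We always have $\sigma_{\min}\le\sigma_t\le\sigma_f$, where $\sigma_{\min}=(w+\sigma_f^{-2})^{-1/2}$.

The upper confidence bound is $U_t=\mu_t+\beta\sigma_t$, with $\beta=B+R\sqrt{2(\gamma_w+1+\ln(2T^3))}$. This is the choice of [1] at failure probability $T^{-2}$. The maximum information gain satisfies $\gamma_w=O(\log^2T)$ [1], [9], so $\beta=O(\log T)$.

### B. Target Selection

Targets lie on a uniform grid $\mathcal X$ that contains $0$, $D$, and $x_0$ and has at most $T^2$ points. The grid is *fine* if its spacing is $O(1/T)$, as in the regret theorem of [1]. It is *fixed* if it does not depend on $T$ and its spacing divides $\rho$, as in the experiments of [1]. In statements about a fixed grid, constants may depend on it.

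Start with $x_1=z_0=x_0$. After observing $r_t$, form

$$F_t(y)=U_t(y)-\tilde c\,|y-x_t|+\zeta_t(y),\qquad y\in\mathcal X.$$

Here $0\le\tilde c=O(1/w)$ is the distance penalty. The tie-breakers $\zeta_t(y)$ are independent and uniform on $[0,T^{-2}]$.

The *test* makes the maximizer of $F_t$ the new target $z_t$ if $\max F_t>F_t(z_{t-1})+\Delta$. This event is a *switch*. In all other cases $z_t=z_{t-1}$. The position $x_{t+1}$ is the point of $[x_t-\rho,x_t+\rho]$ nearest to $z_t$. We distinguish two rules.

- The **eager rule** applies the test in every slot. It is Algorithm 1 of [1] with random tie-breaking.
- The **committed rule** applies the test only when $x_t=z_{t-1}$, so no journey is abandoned.

They coincide when $\rho\ge D$. Let $N_{\rm sw}$ be the number of switches, and let $L_T^{(2)}=\sum_t|z_t-z_{t-1}|^2$.

## IV. Travel and Regret Analysis

### A. Preliminaries

**Assumption 1 (Rewards).** $\|g_t\|_{\mathcal H}\le B$ for all $t$, and $\sum_t\|g_{t+1}-g_t\|_\infty\le V_T$.

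**Assumption 2 (Noise).** The $\epsilon_t$ are independent $\mathcal N(0,R^2)$ variables, with $0\le R\le1$.

The self-normalized bound [5, Theorem 1], applied to one window, states that with probability at least $1-\delta$,

$$\Big\|\sum_{\tau\in\mathcal W_t}\epsilon_\tau\psi_t(x_\tau)\Big\|^2\le R^2\big(\log\det A_t+2\log(1/\delta)\big).$$

It applies because only finitely many positions can occur. Hence there is an event $\mathcal E_0$ of probability $1-O(T^{-2})$ on which, for all $t$, this norm is at most $\beta-B$ and $|\epsilon_t|\le R\log T$.

Since $\sum_{\tau\in\mathcal W_t}\psi_t(x_\tau)\otimes\psi_t(x_\tau)\preceq I$, every real vector $d$ satisfies

$$\Big\|\sum_{\tau\in\mathcal W_t}d_\tau\psi_t(x_\tau)\Big\|\le\|d\|_2.\tag{2}$$

For $f\in\mathcal H$ we have $\mu_t(x)-f(x)=\langle\psi_t(x),\,\sum_\tau(r_\tau-f(x_\tau))\psi_t(x_\tau)-A_t^{-1/2}f\rangle$. Thus, on $\mathcal E_0$,

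$$|\mu_t-f|\le\Big(\|f\|_{\mathcal H}+\beta-B+\sqrt w\max_{\tau\in\mathcal W_t}\|g_\tau-f\|_\infty\Big)\sigma_t.\tag{3}$$

We need three properties of the kernel. Write $\theta_t(x,y)=k_t(x,y)/(\sigma_t(x)\sigma_t(y))$ for the posterior correlation and $\bar\sigma_t=\max_{\mathcal D}\sigma_t$.

**Lemma 1 (Kernel regularity).** For every window and all $x,y\in\mathcal D$:

1. $\phi(x)$ is within $T^{-30}$ of a deterministic subspace of dimension $O(\log T)$;
2. $\|\psi_t(x)-\psi_t(y)\|\le C\bar\sigma_t|x-y|\log^2T$;
3. $1-\theta_t(x,y)^2\ge c|x-y|^2/\log^3T$.

*Proof:* See Appendix B. ∎

Next we divide time so that the variances barely change, in the manner of [5]. Put

$$\ell_t=\sigma_{t-1}^2(x_t)+\sigma_t^2(x_{t-w}).$$

Here and below, terms with $t-w\le0$ are omitted. The rank-one insertion and deletion give

$$(1+\ell_t)^{-1}A_{t-1}\preceq A_t\preceq(1+\ell_t)A_{t-1}.\tag{4}$$

Split the horizon into *blocks* of $w$ slots, the last possibly shorter. By [1, Lemma 1], the variances of $w$ points sum to $O(\gamma_w)$ when each is conditioned on its predecessors, and also when each is conditioned on its successors. Further conditioning only lowers variances, so $\sum\ell_t=O(\gamma_w)$ in each block.

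Split each block greedily into maximal *epochs* $\{t_0,\dots,t_1\}$ with $\sum_{t_0<t\le t_1}\ell_t\le1$. A block has $O(\log^2T)$ epochs. For $t_0<t\le t_1$, (4) implies

$$\sigma_t^2(x),\ \sigma_{t-1}^2(x)\le2\ell_t\qquad\text{for }x\in\{x_t,x_{t-w}\}.\tag{5}$$

Compress $A_{t_0}-I$ to the subspace of Lemma 1 and round its $O(\log^2T)$ entries. This gives a symmetric $\hat A$ with $\|\hat A-A_{t_0}\|\le T^{-20}$, taken from a deterministic set of size $\exp(O(\log^3T))$. By (4), the function $\hat\sigma=\|\hat A^{-1/2}\phi\|$ satisfies

$$\hat\sigma/2\le\sigma_t\le2\hat\sigma\quad\text{throughout the epoch.}\tag{6}$$

### B. Bounding the Travel

A *level* is a power of two $s\in[\sigma_{\min},64\sigma_f]$, so there are $O(\log T)$ levels. In each epoch put $\mathcal X_s=\{y\in\mathcal X:\hat\sigma(y)\le s\}$, ignoring levels for which this set is empty.

Let $t_*$ be the first switch in $(t_0,t_1]$, if there is one. Call the slots in $(t_*,t_1]$ *regular*. At most two switches per epoch are not regular.

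For $t\ge t_*$, let the *shadow target* $y_t$ be the maximizer of $F_\tau$ over $\mathcal X_s$, where $\tau$ is the latest switch up to $t$. If $z_t\in\mathcal X_s$, then $y_t=z_t$. The noise accumulated at the shadow target during the epoch is

$$M=\sum_{t\text{ regular}}\big(k_t(y_{t-1},x_t)\epsilon_t-k_t(y_{t-1},x_{t-w})\epsilon_{t-w}\big).$$

This is not a martingale, because $y_{t-1}$ depends on $\epsilon_{t-w}$. It is nevertheless almost as small as one.

**Lemma 2 (Expiring noise).** Under either rule, there is an event $\mathcal E\subseteq\mathcal E_0$ of probability $1-O(T^{-2})$ on which $|M|\le CRs\log^{3/2}T$ for every epoch and level.

*Proof:* See Appendix B. ∎

For a block, let $v$ be the variation of the reward over that block and the preceding one. Put $\Gamma=C(\log^2T+\sqrt w\,v)$ with $C$ large. Then

$$\sum_{\text{blocks}}\Gamma=\tilde O(\Xi_T),\qquad \Xi_T\triangleq T/w+\sqrt w\,V_T.\tag{7}$$

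The next lemma adapts the be-the-leader telescoping of [7], [10].

**Lemma 3 (Gain budget).** Suppose $\tilde c=0$ or $\mathcal X_s=\mathcal X$. The gains $H_t=F_t(y_t)-F_t(y_{t-1})$ are nonnegative. On $\mathcal E$, their sum over the regular slots of an epoch is at most $\Gamma s$.

*Proof:* Either $y_t=y_{t-1}$ or $y_t$ maximizes $F_t$ on $\mathcal X_s$, so $H_t\ge0$. With $\bar F_t=F_t-\zeta_t$,

$$\sum_tH_t\le T^{-1}+\bar F_{t_1}(y_{t_1})-\bar F_{t_*}(y_{t_*})-\sum_t\big[\bar F_t(y_{t-1})-\bar F_{t-1}(y_{t-1})\big].$$

Put $\beta'=\beta+\sqrt wv$. By (3), $|\mu_t-g_{t_0}|\le\beta'\sigma_t$ during the epoch. Since $y_{t_*}$ maximizes $F_{t_*}$ on $\mathcal X_s$, we may replace it by $y_{t_1}$ at cost $T^{-2}$. By (6), the terms outside the last sum are then $O(\beta's)$.

Each bracket is at least $U_t(y)-U_{t-1}(y)$, where $y=y_{t-1}$. Indeed, either there is no penalty, or $y=z_{t-1}$ and the antenna has not moved away from it. By (4) and (6), $\sigma_t(y)\ge\sigma_{t-1}(y)-s\ell_t$. Subtracting consecutive normal equations gives

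$$\mu_t(y)-\mu_{t-1}(y)=k_t(y,x_t)\big(r_t-\mu_{t-1}(x_t)\big)-k_t(y,x_{t-w})\big(r_{t-w}-\mu_{t-1}(x_{t-w})\big).\tag{8}$$

The noise terms of (8) sum to $M$. By (5), each coefficient is $O(s\sqrt{\ell_t})$, and each residual without its noise is $O(\beta'\sqrt{\ell_t}+v)$. Since $\sum\ell_t\le1$ and $\sum\sqrt{\ell_t}\le\sqrt w$, these terms total $O(\beta's)$. Lemma 2 completes the proof. ∎

Now take the committed rule with $\tilde c=0$. Let $\mathcal T_s$ be the regular slots of a block with $x_t=z_{t-1}$ and $s/32<\hat\sigma(x_t)\le s/16$. Every regular switch belongs to exactly one $\mathcal T_s$. Call it *internal* if $z_t\in\mathcal X_s$, and *upward* otherwise. Give an internal switch the weight

$$u_t=\min\{(a_t)_-,1\},\qquad a_t=\frac{k_t(x_t,z_t)}{\sigma_t^2(x_t)}-1,$$

where $a_-=\max(-a,0)$.

**Lemma 4 (Switches at one level).** On $\mathcal E$, the number of internal switches in $\mathcal T_s$ is $\tilde O(\min\{s^{-2},\Gamma s/\Delta\})$. If $R>0$, their weights satisfy $\mathbb E[1_{\mathcal E}\sum u_t]=\tilde O(\Gamma/(Rs))$.

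*Proof:* A slot of $\mathcal T_s$ has $\ell_t\ge(s/64)^2$, and an internal switch has $H_t>\Delta$. The bound on $\sum\ell_t$ and Lemma 3 give the first claim.

For the second, condition on $\zeta_t$ and on everything before $\epsilon_t$. This determines whether $t\in\mathcal T_s$. For such a slot, regard

$$h=\max\Big\{0,\ \max_{y\in\mathcal X_s}F_t(y)-F_t(x_t)-\Delta\Big\}$$

as a function of $\epsilon_t$. It is convex and piecewise linear. If it is positive, a switch occurs, so $h\le H_t$. At an internal switch, (8) gives $h'=\sigma_t^2(x_t)a_t$ almost surely.

Let $\bar h_t=\min\{h,2\Gamma s\}$. It is nonincreasing up to some $m\in[-\infty,\infty]$ and nondecreasing afterward. With $\varphi$ the noise density, integration by parts gives

$$\int(\bar h_t')_-\,\varphi=-\bar h_t(m)\varphi(m)+\int_{-\infty}^m\bar h_t\varphi'\le R^{-2}\int|\epsilon|\,\bar h_t\,\varphi .$$

On $\mathcal E$ the truncation is inactive, so $u_t\le(64/s)^2(\bar h_t')_-$. Therefore

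$$\mathbb E\Big[1_{\mathcal E}\sum u_t\Big]\le\Big(\frac{64}{Rs}\Big)^2\,\mathbb E\sum_{t\in\mathcal T_s}|\epsilon_t|\bar h_t .$$

On $\mathcal E$, the last sum is $\tilde O(R\Gamma s)$ by Lemma 3. By Cauchy–Schwarz, the complement contributes at most $2T\Gamma sR\,\mathbb P(\mathcal E^c)^{1/2}=O(R\Gamma s)$. ∎

### C. Main Results

Assumptions 1 and 2 are in force in all three theorems. With $1/0=\infty$, define

$$\Psi(\Delta)=\min\Big\{w,\ \frac{\sqrt w}{R},\ \Delta^{-2/3},\ \frac1{\sqrt{R\Delta}}\Big\}.$$

**Theorem 1 (Travel: upper bounds).**

(a) Under either rule, $\mathbb EN_{\rm sw}=\tilde O(\Xi_T/\Delta)$.

(b) Under the committed rule with $\tilde c=0$,

$$\mathbb EN_{\rm sw}=\tilde O(\Xi_T\Delta^{-2/3}),\qquad \mathbb EL_T^{(2)}=\tilde O\big(\Xi_T\Psi(\Delta)\big).$$

On a fixed grid, the second bound also holds for $\mathbb EL_T$ and $\mathbb EN_{\rm sw}$.

*Proof:* See Appendix A. ∎

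For comparison, [1] gives $N_{\rm sw}=\tilde O((T/\sqrt w+w^{3/2}V_T)/\Delta)$.

The four terms of $\Psi$ have a common origin. Targets of uncertainty $s$ can be sampled about $s^{-2}$ times per window, and their index can fall by about $s$. A switch uses up $\Delta$ of this fall, and a long jump uses up about $Rs^2$ through noise. The count is thus $\min\{s^{-2},s/\Delta,1/(Rs)\}$, and $\Psi$ is its largest value over $s\ge w^{-1/2}$.

**Theorem 2 (Travel: lower bounds).**

(a) For every kernel (1) and fixed grid, there are a static channel and a constant $K$ with the following property. Put $\bar\Delta=\Delta+\tilde cD$ and suppose $\Psi(\bar\Delta)\ge\log^KT$. Under either rule, with probability $1-O(T^{-2})$,

$$L_w\ge\Psi(\bar\Delta)/\log^KT .$$

(b) Let $R=\tilde c=x_0=0$, $\mathcal X=\{0,D\}$, and $\rho=D$. There is a kernel (1) such that, whenever $\Psi(\Delta)$ exceeds a constant, some static channel gives $L_T=\Omega\big((T/w)\Psi(\Delta)\big)$.

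*Proof:* See Sections V-A and V-B. ∎

For static channels, Theorem 1(b) is therefore sharp up to logarithms at every margin and noise level when $T=O(w)$. Without noise it is sharp at every horizon.

**Theorem 3 (Regret).** Take a fine grid and either rule.

(a) If $\Delta\ge w^{-1/2}$, then $\mathcal R_T=\tilde O(\Delta T+w^{3/2}V_T)$.

(b) There is a constant $\Delta_0>0$ such that, if $w\le T/3$ and $w^{-1/2}\log^2T\le\Delta\le\Delta_0$, some static channel gives $\mathcal R_T\ge c\Delta T/\log^4T$.

(c) For constant $R>0$ and $1\le V_T\le T$, the committed rule with $\Delta=\tilde c=0$ and $w=\lceil(T/V_T)^{4/7}\rceil$ has $\mathcal R_T=\tilde O(T^{6/7}V_T^{1/7})$.

*Proof:* See Appendix A for (a) and (c), and Section V-C for (b). ∎

Fix $\varepsilon>0$, let $1\le V_T\le T^{1-\varepsilon}$, and take the window $w=\tilde\Theta(\sqrt{T/V_T})$ of [1]. Parts (a) and (b) show that the worst-case regret is $\tilde\Theta(\Delta T)$ throughout the range in (b). In particular:

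| Margin | Worst-case regret |
|---|---|
| $\tilde\Theta(w^{-1/4})$, as prescribed in [1] | $\tilde\Theta(T^{7/8}V_T^{1/8})$ |
| $w^{-1/2}\log^2T$ | $\tilde\Theta(T^{3/4}V_T^{1/4})$ |

Under our assumptions, the gap between the two exponents comes from the choice of margin. Part (c) shows that with noise, even a learner with neither margin nor penalty improves on $7/8$, provided it completes its journeys.

## V. Worst-Case Channels

For a static reward with $\|g\|_{\mathcal H}\le B/2$, inequality (3) gives, on $\mathcal E_0$,

$$g+\tfrac B2\sigma_t\le U_t\le g+2\beta\sigma_t.\tag{9}$$

### A. Two Equal Peaks

We prove Theorem 2(a), working on $\mathcal E_0$. The Gram matrix $\mathbf K$ of the fixed grid is positive definite. We can therefore choose $g$, of norm at most $B/2$, that vanishes at both endpoints and equals a constant $-\eta<0$ at the other grid points.

*Covariances.* Let $n_x$ be the number of samples at $x$. Put $G=\operatorname{diag}(1+n_x)$ and $P=I-\mathbf K^{-1}$. The posterior covariance on the grid is $\Sigma=(G-P)^{-1}$. It is comparable to $G^{-1}$ in the positive semidefinite order and satisfies

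$$\Sigma=G^{-1}+G^{-1}(P+P\Sigma P)G^{-1}.$$

Consequently,

$$\sigma_t^2(x)=\Theta\Big(\frac1{1+n_x}\Big),\qquad |k_t(x,y)|=O\Big(\frac1{(1+n_x)(1+n_y)}\Big)\quad(x\ne y).\tag{10}$$

*Time scale.* Set

$$n=\big\lfloor\min\{w,\max(\bar\Delta^{-2/3},R/\bar\Delta)\}\big\rfloor,\qquad n'=\lfloor n/\log^3T\rfloor,\qquad\delta=R/n+n^{-3/2},$$

with $n=w$ if $\bar\Delta=0$. Then $\bar\Delta\le\delta$, $n\ge\Psi(\bar\Delta)/2$, and $n^{-1/2}/\delta\ge\Psi(\bar\Delta)/4$. No sample expires in the first $n$ slots.

Let $N$ count the slots up to $n$ in which the antenna moves. Each move covers at least one grid spacing, so it suffices to bound $N$ from below. We may assume $N\le n'/10$.

*Both peaks are well sampled.* Call slot $t\ge2$ *resting* if $x_t=x_{t-1}$. Then $z_{t-1}=x_{t-1}$, so the test was applied at $t-1$ under either rule. Hence

$$U_{t-1}(x_t)\ge\max_{\mathcal X}U_{t-1}-2\delta.\tag{11}$$

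The maximum is nonnegative by (9). Resting at an interior point thus requires $2\beta\sigma_{t-1}(x_t)\ge\eta/2$, which by (10) happens $O(\beta^2)$ times.

Some endpoint therefore has at least $n'/3$ resting slots by time $n'$. At the last of them, (9)–(11) give $\max U_{t-1}=O(\beta/\sqrt{n'})$. By (9) and (10), both endpoints have $\tilde\Omega(n)$ samples from time $n'$ on.

*The smaller index must fall.* Put $\underline U_t=\min\{U_t(0),U_t(D)\}$. By (9) and (10), $\underline U_{n'}\ge c/\sqrt{n'}$. Some endpoint has at least $n/3$ samples by time $n$, so $\underline U_n\le C\beta/\sqrt n$. Since $\beta=O(\log T)$,

$$\underline U_{n'}-\underline U_n\ge n^{-1/2}.\tag{12}$$

*It falls little per visit.* By the rank-one update formulas, a sample at $x$ changes $U(a)$ by at most

$$|k_{t-1}(a,x)|\big(R\log T+2\beta\sigma_{t-1}(x)\big).$$

Let $a$ be an endpoint and $n'<t\le n$. For $x=a$ this is $\tilde O(\delta)$. For $x\ne a$ it is $\tilde O(1/(n(1+n_x)))$, so these cross effects total $\tilde O(1/n)$.

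Divide $(n',n]$ into at most $N+1$ runs of constant position. An interior run changes $\underline U$ only through cross effects. A run at an endpoint changes the other endpoint's index only through cross effects. It either has one slot or ends in a resting slot, where (11) applies. In both cases it lowers $\underline U$ by at most $\tilde O(\delta)$ plus cross effects. With (12),

$$n^{-1/2}\le\tilde O\big((N+1)\delta+1/n\big).$$

For $K$ large the term $1/n$ is negligible, and $N=\tilde\Omega(\Psi(\bar\Delta))$. ∎

### B. A Trajectory That the Window Repeats

We prove Theorem 2(b). Choose the weights in (1), with $\omega_1D=\pi$, so that $k(0,D)=0$ and $\sigma_f=1$. Let $g=-\eta k(D,\cdot)$. With $i$ samples at $0$ and $j$ at $D$, the difference $U(D)-U(0)$ is

$$X(i,j)=\frac{\beta}{\sqrt{1+j}}-\frac{\eta j}{1+j}-\frac\beta{\sqrt{1+i}}.$$

Put $\Delta'=\Delta+T^{-2}$. The next position is $D$ if $X>\Delta'$, and $0$ if $X<-\Delta'$. With $d_j=\beta(j^{-1/2}-(j+1)^{-1/2})$,

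$$X(i,j-1)-X(i,j)\ge d_j,\qquad X(i,j)-X(i-1,j)=d_i.$$

Take $m=\lfloor c\Psi(\Delta)\rfloor$, with $c$ small enough that $d_m>2\Delta'$ and $m\le w/4$. Choose $\eta>0$ so that $X(w-m+1,m-1)=-X(w-m,m)$. The left side then exceeds $\Delta'$. Also $\|g\|_{\mathcal H}=\eta=O(m^{-1/2})\le B$.

By monotonicity, $j\le m$ and $i\le w-m+1$ throughout the first $w$ slots. So $j\in\{m-1,m\}$ at slot $w$. From then on, the next position is $D$ exactly when $j=m-1$, and $j$ stays in this set. Every $w+1$ consecutive slots thus contain exactly $m$ visits to $D$, and the trajectory has period $w+1$.

It remains to show that the runs at $D$ in the first window have bounded length. The point $D$ is chosen only when $i\ge j$, since otherwise $X\le-d_j<-\Delta'$. The first run starts in slot 2 and so has length at most two.

A later run starts from counts $(i,j)$ with $i\ge j\ge1$ and $X(i-1,j)\le\Delta'$. Hence $X(i,j)\le\Delta'+d_j$. It ends within $r$ slots once

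$$\beta\big((j+1)^{-1/2}-(j+r+1)^{-1/2}\big)>2d_j.$$

For large $j$ this holds with $r=3$. For each remaining $j$ it holds with some finite $r$, because $3\sqrt j>2\sqrt{j+1}$. Each period therefore contains $\Omega(m)$ crossings of the region. ∎

### C. A Slope Hidden by the Margin

We prove Theorem 3(b), again on $\mathcal E_0$. Take $g(x)=-\eta\Delta\,xe^{-x^2/(2\varsigma_0^2)}$. It lies in $\mathcal H$, being a multiple of a derivative of the Gaussian component of (1). For a small constant $\eta$,

$$\|g\|_{\mathcal H}\le B/2,\qquad-\Delta/4\le g(x)\le-c\Delta x.$$

By (9), $\frac B2\sigma_t-\frac\Delta2\le F_t\le3\beta\sigma_t$. Put $I=[0,\log^{-4}T]$.

*If half of a full window lies in $I$, no switch leads into $I$.* By Lemma 1(2), the maximum of $\sigma_t$ on the fine grid is at least $\bar\sigma_t/2$. The destination $y$ of a switch therefore satisfies

$$F_t(y)\ge\max\{\Delta/2,\ B\bar\sigma_t/4-\Delta/2\},$$

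and so $\sigma_t(y)\ge c(\Delta+\bar\sigma_t)/\log T$. For $y\in I$, compare $\psi_t(y)$ with the average of $\psi_t$ over the samples in $I$. Inequality (2) and Lemma 1(2) give

$$\sigma_t(y)\le\sqrt{2/w}+C\bar\sigma_t/\log^2T=O\big((\Delta+\bar\sigma_t)/\log^2T\big).$$

The two bounds are incompatible.

*No target is held through a full window of samples at that target.* If all $w$ samples are at the target $z$, then $F_t(z)\le3\beta/\sqrt w=o(\Delta)$. The endpoint $y$ farther from $z$ has $\sigma_t^2(y)\ge\sigma_f^2-k(y,z)^2/\sigma_f^2\ge c$. For small $\Delta_0$ this forces a switch.

*Counting slots.* Take $3w$ consecutive slots, numbered $1,\dots,3w$, and suppose fewer than $w/2$ of them are spent outside $I$. Then no switch leads into $I$ in slots $w,\dots,3w$. A target is reached within $\tau_D=\lceil D/\rho\rceil$ slots, so the target is outside $I$ from slot $2w+\tau_D$ through slot $3w$.

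Since $|I|<\rho$, $z_t\notin I$ implies $x_{t+1}\notin I$. At least $w-\tau_D\ge w/2$ slots are then spent outside $I$, a contradiction.

Thus at least $T/12$ slots have reward at most $-c\Delta/\log^4T$, and no slot has positive reward. Moving to $0$ and staying there earns $-O(1)$. Since $\Delta T/\log^4T\to\infty$, the claim follows. ∎

## VI. Conclusion

Under Gaussian noise and random tie-breaking, the exponent $7/8$ describes MoveUCB exactly at its prescribed parameters, and a smaller margin improves it to $3/4$. For the committed rule without a distance penalty, $\Psi$ gives the worst-case travel in one window of a static channel on a fixed grid, up to logarithms.

We have not proved the upper bound $\Psi$ for the eager rule with $\rho<D$, or for unsquared travel on fine grids. With noise, our travel lower bound covers one window. We also do not know whether Lemma 2 holds with deterministic tie-breaking.

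## Appendix A: Proofs of the Upper Bounds

### A. Proof of Theorem 1

The complement of $\mathcal E$ contributes $O(1/T)$ to each expectation, so we work on $\mathcal E$.

*Part (a).* At the top level, $\mathcal X_s=\mathcal X$ and $s=O(1)$. Every regular switch has $H_t>\Delta$, so an epoch has $2+O(\Gamma/\Delta)$ switches by Lemma 3. Sum over epochs and use (7).

*Part (b).* Fix a block. At every level,

$$\min\{s^{-2},s/\Delta\}\le\Delta^{-2/3},\qquad\min\{s/\Delta,1/(Rs)\}\le(R\Delta)^{-1/2},\qquad s\ge cw^{-1/2}.$$

By Lemma 4, the block has $\tilde O(\Gamma\Delta^{-2/3})$ internal switches. Set $u_t=0$ for upward switches and $u_t=1$ for irregular ones. Since $\Psi\ge1$, Lemma 4 also gives

$$\mathbb E\Big[1_{\mathcal E}\sum_{\text{switches}}u_t\Big]=\tilde O(\Gamma\Psi).\tag{13}$$

Put $\lambda_t=\log(\sigma_t(z_t)/\sigma_t(z_{t-1}))$, which vanishes unless $t$ is a switch. We have $|\lambda_t|\le\Lambda\triangleq\log(\sigma_f/\sigma_{\min})=O(\log T)$. Telescoping $\log\sigma_t(z_t)$ and using (4),

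$$\sum_t\lambda_t\le\Lambda+\tfrac12\sum_t\ell_t=\tilde O(1).\tag{14}$$

By (6), an upward switch has $\lambda_t\ge\log4>1$. So by (14), the number of upward switches is at most $\tilde O(1)$ plus $\Lambda$ times the number of other switches. With (7), this proves the bound on $N_{\rm sw}$.

For the lengths, write $\theta=\theta_t(z_{t-1},z_t)$. We claim that every switch satisfies

$$1-\max(\theta,0)\le\lambda_t+2(1+\Lambda)u_t.\tag{15}$$

The right side is at least one if the switch is upward or if $u_t\ge1/2$. Otherwise the switch is internal and $\theta e^{\lambda_t}=1+a_t>1/2$. Then

$$1-\theta\le-\log\theta=\lambda_t-\log(1+a_t)\le\lambda_t+2u_t,$$

which proves (15).

By Lemma 1(3), the left side of (15) is at least $c|z_t-z_{t-1}|^2/\log^3T$. Summing (15) and using (13), (14), and (7) bounds $\mathbb EL_T^{(2)}$.

Finally, the committed rule has $L_T\le\sum_t|z_t-z_{t-1}|$. On a fixed grid, this sum and $N_{\rm sw}$ are both $O(L_T^{(2)})$. ∎

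### B. Proof of Theorem 3(a) and (c)

We follow the regret decomposition of [1]. At most $L_T/\rho$ slots $t<T$ have $x_{t+1}\ne z_t$, and every untested slot follows one of them. These slots and the energy together cost $O(L_T)$.

In any other slot, $x_{t+1}=z_t$ and $F_t(z_t)\ge\max F_t-\Delta$. Apply (3) with $f=g_t$. Since $g_t$ is $O(1)$-Lipschitz and the grid is fine,

$$\max_{\mathcal D}g_t-g_t(x_{t+1})\le2\beta\sigma_t(x_{t+1})+O(\sqrt w\,v+\Delta+1/w).$$

Moreover, $\sum_t\sigma_t(x_{t+1})\le\sum_t\sqrt{\ell_{t+1}}=\tilde O(T/\sqrt w)$. Replacing $g_t(x_{t+1})$ by $g_{t+1}(x_{t+1})$ costs at most $V_T$ in total. Hence

$$\mathcal R_T=\tilde O\big(T/\sqrt w+w^{3/2}V_T+\Delta T+\mathbb EL_T\big).\tag{16}$$

For (a), $L_T\le DN_{\rm sw}$, and Theorem 1(a) gives $\mathbb EL_T=\tilde O(T/\sqrt w+wV_T)$. Substitute this into (16).

For (c), the chosen window has $\Xi_T=O(T/w)$. Cauchy–Schwarz and Theorem 1(b) give

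$$\mathbb EL_T\le\big(T\,\mathbb EL_T^{(2)}\big)^{1/2}=\tilde O(Tw^{-1/4}).$$

Both this term and $w^{3/2}V_T$ are $\tilde O(T^{6/7}V_T^{1/7})$. ∎

## Appendix B: Proofs of Supporting Lemmas

### A. Kernel Regularity

Write $k(x,y)=\kappa+\int e^{\mathrm i\omega(x-y)}p(\omega)\,d\omega$, where $p$ is a positive finite mixture of Gaussian densities.

*Parts 1 and 2.* For $j\ge1$, $\|\phi^{(j)}\|^2=\int\omega^{2j}p\le(Cj)^j$. The Taylor polynomial of $\phi$ of degree $d=\lceil\log T\rceil$ therefore approximates $\phi$ on $\mathcal D$, together with its first derivative, within $(C'/d)^{d/2}\le T^{-30}$. Its coefficients span the subspace in part 1.

Markov's inequality [11] states that a polynomial of degree $d$ on $[0,D]$ has derivative at most $2d^2/D$ times its supremum norm. By duality this holds for Hilbert-valued polynomials. Apply it to $A_t^{-1/2}$ times the Taylor polynomial. The approximation errors are negligible compared with $\sigma_{\min}$, and part 2 follows.

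*Part 3.* Put $\|f\|_t^2=\langle f,A_tf\rangle=\|f\|_{\mathcal H}^2+\sum_{\tau\in\mathcal W_t}f(x_\tau)^2$. If $f(y)=0$, projecting $\psi_t(x)$ orthogonally to $\psi_t(y)$ gives

$$|f(x)|\le\|f\|_t\,\sigma_t(x)\sqrt{1-\theta_t(x,y)^2}.\tag{17}$$

We construct such an $f$ from $f_0=k_t(x,\cdot)/\sigma_t(x)$, which has $\|f_0\|_t=1$ and $f_0(x)=\sigma_t(x)$. It has a representation

$$f_0(z)=\alpha+\int e^{\mathrm i\omega z}\hat f(\omega)\,d\omega,\qquad\alpha^2/\kappa+\int|\hat f|^2/p\le1.$$

Let $\Omega=\log T$, and let $f_1$ be the part of the integral with $|\omega|\le\Omega$. The remainder is uniformly at most $(\int_{|\omega|>\Omega}p)^{1/2}\le1/T$. Define

$$\chi(z)=\Omega\int_0^{1/\Omega}\sin\big(\xi(z-y)\big)\,d\xi,\qquad f=\chi\cdot(\alpha+f_1).$$

Then $\chi(y)=0$, $|\chi|\le1$, and $|\chi(x)|\ge|x-y|/(4\Omega)$. The spectral amplitude of $\chi$ is $\Omega/2$ on $[-1/\Omega,1/\Omega]$, so $\|\chi\|_{\mathcal H}^2=O(\Omega)$.

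Since $|p'/p|\le C(1+|\omega|)$, we have $p(\omega)\le Cp(\omega+\xi)$ for $|\omega|\le\Omega$ and $|\xi|\le1/\Omega$. Shifting the spectrum of $f_1$ by such a $\xi$ keeps its norm bounded, and averaging gives $\|\chi f_1\|_{\mathcal H}=O(1)$. Also $\sum_\tau f(x_\tau)^2=O(1)$, because $|f|\le|f_0|+1/T$.

Thus $\|f\|_t=O(\sqrt\Omega)$ and $|f(x)|\ge\sigma_t(x)|x-y|/(8\Omega)$. Substituting into (17) proves part 3. ∎

### B. Expiring Noise

We compare the true run with a family of runs for which $M$ is a martingale. A union bound over a net is a familiar way to remove such dependence, as in [12]. The tie-breakers ensure that one member of the family reproduces the true decisions. We may assume $R>0$.

*Summaries.* On $\mathcal E_0$ we have $\|b_t\|\le T^2$, and $b_{t_0}$ can be rounded within $T^{-20}$ in the same way as $A_{t_0}$. A *summary* is a tuple $(t_0,\hat A,\hat b,x,z)$ consisting of a slot, rounded statistics, a position, and a target. Every position is a grid point plus $j\rho$ for some $|j|\le T$. There are therefore $\exp(O(\log^3T))$ summaries.

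*Replays.* Fix a summary and a level $s$. Its *replay* starts the algorithm from that summary, after the decision in slot $t_0$, and runs for $t_0<t\le\min(t_0+w,T)$. In slot $t$ it does the following:

- it moves to its own position $\hat x_t$ and adds the observation $g_t(\hat x_t)+\epsilon_t$ to its statistics;
- it subtracts the true expired observation $(x_{t-w},r_{t-w})$;
- it decides using the true tie-breakers $\zeta_t$.

The replay stops if its operator ceases to dominate $I/2$. It defines $\mathcal X_s$ from $\hat A$. After its first switch it forms its own shadow target and its own partial sums $\hat M_t$ of the expression $M$.

*Each replay gives a martingale.* Let $\mathcal G_t$ be generated by $(\epsilon_\tau,\zeta_\tau)$ for $\tau\le t-w$ and for $t_0<\tau\le t$. Because $t-w\le t_0$, the pair $(\epsilon_t,\epsilon_{t-w})$ is independent of $\mathcal G_{t-1}$.

The true position $x_{t-w}$ is $\mathcal G_{t-1}$-measurable. By induction, so are the replay's position and operator in slot $t$ and its shadow target in slot $t-1$. Hence $\hat M_t$ has conditionally Gaussian increments with predictable coefficients.

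Let $S_t$ be the sum of the squared coefficients. Then $\exp(\pm\nu\hat M_t-\nu^2R^2S_t/2)$ has mean one. Taking $\nu=\sqrt u/(Rs)$, with probability at least $1-2e^{-u}$,

$$|\hat M_t|\le R\sqrt u\,\big(s+S_t/(2s)\big).\tag{18}$$

Take $u=C\log^3T$. With probability $1-O(T^{-2})$, (18) then holds for all summaries, levels, and slots.

*The correct replay follows the true run.* For distinct grid points $y,y'$, the difference $F_t(y)-F_t(y')$ has conditional density at most $T^2$ given everything before $\zeta_t$. Take a union bound over $T$ slots and at most $T^4$ ordered pairs. With probability $1-O(T^{-10})$, no such difference is within $2T^{-17}$ of $0$ or of $\Delta$. Let $\mathcal E$ be the intersection of this event, $\mathcal E_0$, and the event that (18) always holds.

On $\mathcal E$, consider the summary of the true run at the first slot of an epoch. As long as the decisions agree, both runs add and subtract the same observations. Their statistics thus differ by at most $T^{-20}$, and their indices by at most $T^{-17}$. Every comparison between distinct points then has the same outcome in both runs. By induction, the positions, targets, and shadow targets agree throughout the epoch.

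The coefficients of $M$ and $\hat M_{t_1}$ consequently differ by $O(T^{-20})$. By (5) and (6), $S_{t_1}=O(s^2)$. Inequality (18) now gives $|M|\le CRs\log^{3/2}T$. ∎
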